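\documentclass[aps,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Universality classes of fixed-length priority queues with monotone rank-based selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Queuing models of human dynamics have been said to fall into two universality classes, with waiting time exponents $1$ and $3/2$, on the evidence of a few particular selection rules. Here we treat all lists of fixed length $L$, with independent identically distributed priorities, in which the task of rank $r$ is executed with probability $w_r$, for arbitrary $w_1\ge\dots\ge w_L>0$. We prove that the steady waiting time distribution is the sum of two explicit terms, up to absolute constants in the amplitude and in the time scale of the first term. The first is the mixture of geometric laws that the same weights produce when priorities are ignored. The second is due to prioritization and crosses over from $t^{-1}$ to $t^{-3/2}$. Hence a power law with any other exponent, over a long enough window, is already present without priorities. At long times where the second term dominates we obtain the exact asymptotic distribution, which depends on the selection rule through a single number.
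\end{abstract}

\maketitle

\section{Introduction}

The time that people take to answer a letter or an e-mail is broadly distributed, often close to a power law $t^{-\alpha}$~\cite{barabasi,vazquez06}. Barab\'asi attributed this to the habit of ranking pending tasks. His queuing model (BQM) keeps a list of $L$ tasks with random priorities. One task is replaced at every step: a random one with probability $\theta$, and the top one otherwise~\cite{barabasi}.

V\'azquez et al.~\cite{vazquez06} proposed that there are two universality classes: $\alpha=1$, found in the BQM as $\theta\to0$, and $\alpha=3/2$, found in lists of fluctuating length~\cite{grinstein}. This picture has been questioned in two ways. Other exponents appear in data~\cite{zhou}, and in models with interactions~\cite{oliveira}, bursty arrivals~\cite{masuda} or varying priorities~\cite{jo}. Moreover, a mixture of Poisson processes with unequal rates gives heavy tails without any priorities~\cite{hidalgo,malmgren,moller}, although priorities can in turn generate such a mixture~\cite{vazquez26}. Behind both objections lies one question: which power laws can prioritization create by itself?

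For lists of fixed length, the available results concern special cases. The BQM was solved for $L=2$ in Refs.~\cite{vazquez05,gabrielli}, and general selection rules were studied, again for $L=2$, in Ref.~\cite{komjathy}. Anteneodo~\cite{anteneodo} observed that the number of tasks above a priority threshold obeys a closed master equation, and obtained the steady priority distributions for every $L$. Her simulations showed a $t^{-3/2}$ waiting time law in long lists, whose derivation she left open. Recently Vazquez~\cite{vazquez26} computed waiting times for larger $L$, in a variant with discrete priorities, by following the rank of one task.

Here we answer the question for all memoryless rules that look only at the order of the priorities, never favor a lower task over a higher one, and give every task some chance. A \emph{protocol} is a probability vector $w_1\ge\dots\ge w_L>0$, with $L\ge2$. At each step, independently of the past, the task with the $r$th highest priority is executed with probability $w_r$. It is replaced by a task with an independent priority drawn from a fixed continuous law. Let $P(t)$, $t\ge1$, be the steady probability that a task is executed $t$ steps after entering the list.

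Two functions of the protocol determine the size of $P$. The first is
\begin{equation}\label{G}
G(t)=\sum_r w_r^2(1-w_r)^t .
\end{equation}
If the weights were attached to $L$ fixed slots and priorities were ignored, the waiting time law would be exactly $G(t-1)$. For the second, let $q$ be the total weight of the ranks with $w_r\le1/t$, which are neglected on the time scale $t$, and put
\begin{equation}\label{E}
E(t)=\frac{D}{t\sqrt{1+tD}},\qquad D=q(1-q).
\end{equation}
We prove that $P$ is comparable to $G+E$ at all $t\ge2$, up to a constant rescaling of time in $G$, with constants independent of $L$, $w$ and $t$. It follows that $1$ and $3/2$ are the only exponents that $P$ can display over a long window without $G$ displaying them too.

Section II reduces the problem to a tridiagonal matrix. Section III proves the two-sided bound and the restriction on the exponents. Section IV gives exact asymptotics, including a universal function that joins the two classes, and treats particular protocols. Section V discusses the scope of the results.

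\section{Exact treatment}

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when also $Y\lesssim X$.

Since only the order of the priorities matters, we take them uniform in $(0,1)$. Let $W_r=w_1+\dots+w_r$ and $T_r=1-W_r$, with $W_0=0$ and $T_r=0$ for $r\ge L$. Fix $x\in(0,1)$ and put $y=1-x$. As in Ref.~\cite{anteneodo}, the number $N$ of tasks above $x$ is a Markov chain. It increases by one with probability $yT_N$ and decreases by one with probability $xW_N$. The chain is irreducible and aperiodic, so from any initial list its law converges to the steady solution of $\pi_{N+1}xW_{N+1}=\pi_NyT_N$.

A fresh task of priority $x$ gets rank $r$ when $r-1$ of the old tasks lie above it. This has probability
$\mu_r=\pi_{r-1}T_{r-1}+\pi_rW_r=\pi_{r-1}T_{r-1}/x=\pi_rW_r/y$. Hence, for $1\le r<L$,
\begin{equation}\label{ratio}
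\frac{\mu_r}{\mu_{r+1}}=\frac{xW_r}{yT_r}=1-\frac{T_r-x}{yT_r}.
\end{equation}
We write $\mu[a,b]$ for the total probability of the ranks in $[a,b]$.

From rank $r$ the task is executed with probability $w_r$. Otherwise its rank moves according to the matrix
\begin{equation}
K_{r,r+1}=yT_r,\qquad K_{r,r-1}=xW_{r-1},\qquad K_{r,r}=xT_r+yW_{r-1}.
\end{equation}
By Eq.~(\ref{ratio}), $K$ is symmetric for the product $\langle g,g'\rangle=\sum_r\mu_rg_rg'_r$. With $H=I-K$ and $\phi_r=\sqrt{\mu_r}\,g_r$, expanding the squares shows that
\begin{eqnarray}
\langle g,Hg\rangle&=&\sum_r\mu_rw_rg_r^2+\sum_{r<L}\mu_ryT_r(g_{r+1}-g_r)^2,\label{formH}\\
\langle g,Kg\rangle&=&\sum_{r<L}\bigl(\sqrt{xT_r}\,\phi_r+\sqrt{yW_r}\,\phi_{r+1}\bigr)^2.\label{formK}
\end{eqnarray}
Thus the eigenvalues of $H$ lie in $(0,1]$. Let $\gamma=\gamma(x)$ be the smallest one, and let $\nu_x$ be the spectral probability measure of $H$ for the constant vector $\one$. The probability $S(t|x)$ of surviving $t$ steps and the probability $f(t|x)$ of execution at step $t$ take the spectral form familiar for birth and death chains~\cite{karlin}:
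\begin{equation}\label{spectral}
S(t|x)=\langle\one,K^t\one\rangle,\qquad
f(t|x)=\int\omega(1-\omega)^{t-1}\nu_x(d\omega),\qquad
P(t)=\int_0^1f(t|x)\,dx .
\end{equation}
In particular $P$ is nonincreasing, and
\begin{equation}\label{basic}
\gamma\,S(t|x)\le f(t|x)\le 1/t,\qquad f(t+s|x)\le e^{-s\gamma}f(t|x).
\end{equation}
Any trial vector $g\ne0$ with $0\le g\le1$ gives two more bounds:
\begin{eqnarray}
f(t|x)&\le&2\langle g,Hg\rangle+2\|\one-g\|^2/t,\label{trialup}\\
S(t|x)&\ge&\|g\|^2\bigl(1-\langle g,Hg\rangle/\|g\|^2\bigr)^t.\label{triallow}
\end{eqnarray}
The first holds because $HK^{t-1}$ is positive semidefinite and bounded above by both $H$ and $I/t$. The second follows from $S(t|x)\ge\langle g,K^tg\rangle$ and Jensen's inequality.

Now let $\lambda>0$ be a rate. Call a rank \emph{active} if $w_r>\lambda$ and \emph{neglected} otherwise. Since the weights are monotone, the active ranks are $1,\dots,k$ for some $k=k(\lambda)\ge0$. Define the following functions of $\lambda$:
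\begin{equation}
q=T_k,\qquad p=W_k,\qquad D=pq,\qquad
h=\max\{\lambda,\sqrt{D\lambda}\},\qquad \delta=\min\{D,\sqrt{D\lambda}\}.
\end{equation}
Then $E(t)\asymp\delta(1/t)/t$. The priority $x=q$ will turn out to separate the tasks that leave within a time $1/\lambda$ from those that stay, and $h$ is the width of the transition. If $k\ge1$, then $p>\lambda$ and $h\le p$, and one of two cases occurs:
\begin{equation}\label{cases}
D\ge\lambda/2\ \text{ and }\ h\le2\delta;\qquad\text{or}\qquad
D<\lambda/2,\ \ h=\lambda\ \text{ and }\ q\le2D=2\delta .
\end{equation}
(In the second case $q=D/p<1/2$.)

Put $n=h/\lambda\ge1$ and $\ell=\lceil n/4\rceil$, so that $\ell\lambda\le h$ and $D\le n^2\lambda$. For $1\le k<L$, our trial vector is the \emph{ramp} $g_r=\min\{1,(r-k)_+/\ell\}$. If $x\le2q$, then on the slope of the ramp $\mu_ryT_r=\mu_{r+1}xW_r\le\mu_{r+1}(2D+\ell\lambda)$. Therefore
\begin{equation}\label{ramp}
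\langle g,Hg\rangle\le\sum_{r>k}\mu_rw_r+33\lambda\,\mu[1,k+\ell],\qquad
\|\one-g\|^2\le\mu[1,k+\ell].
\end{equation}
For $k=0$ we take $g=\one$, and Eq.~(\ref{ramp}) holds without the terms in $\mu[1,k+\ell]$.

The next two lemmas describe the tasks above and below the transition. The limits in them are uniform in the protocol and in $\lambda$.

\begin{lemma}\label{gap}
Let $x=q+vh<1$ with $v>0$, and let $j\le k$ be the rank with $T_j\le q+vh/2<T_{j-1}$. Then
\[
\gamma(x)\ge\min\Bigl\{\frac{w_j}{2},\ \frac{\lambda v^2}{32(1+v)}\Bigr\}.
\]
Moreover $\gamma(x)\ge(1-o(1))\lambda$ as $v\to\infty$.
\end{lemma}

\noindent\emph{Proof.} Since $\sqrt{xT_r}+\sqrt{yW_r}\le1$, the $r$th square in Eq.~(\ref{formK}) is at most $\sqrt{xT_r}\,\phi_r^2+\sqrt{yW_r}\,\phi_{r+1}^2$. Hence $\langle g,Hg\rangle\ge\sum_rd_r\phi_r^2$, where
\[
d_r=1-\sqrt{xT_r}-\sqrt{yW_{r-1}}
=\tfrac12\bigl[w_r+(\sqrt x-\sqrt{T_r})^2+(\sqrt y-\sqrt{W_{r-1}})^2\bigr].
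\]
For $r\le j$ we have $d_r\ge w_j/2$. For $r>j$, with $\Delta=vh$, we have $T_r\le x-\Delta/2$ and $W_{r-1}\ge y+\Delta/2$, where $y+\Delta/2\le p$. So
\[
d_r\ge\frac{\Delta^2}{32}\Bigl(\frac1x+\frac1p\Bigr)\ge\frac{\Delta^2}{32(D+\Delta)}\ge\frac{\lambda v^2}{32(1+v)},
\]
using $x+p\ge1$, $xp\le D+\Delta$ and $\max\{D,h\}\le h^2/\lambda$. This proves the first claim. Equation~(\ref{formH}) also gives $\langle g,Hg\rangle\ge\sum_rw_r\phi_r^2$, so $\gamma\ge\min_r[(1-\eta)w_r+\eta d_r]$ for $0\le\eta\le1$. Taking $\eta=v^{-1/2}$ proves the second. \eop

\begin{lemma}\label{tail}
For every $m\ge k$,
\[
\int_0^q\mu[1,m]\,dx\lesssim q-T_m+\sqrt{D\lambda}.
\]
Moreover, at $x=q-vh>0$, $\mu[1,k+\ell]\to0$ as $v\to\infty$.
\end{lemma}

\noindent\emph{Proof.} The inequality is trivial for $m=0$ and for $m\ge L$. Otherwise let $x=T_m-\Delta$ with $\Delta>0$, and $i=\lfloor\Delta/(2w_{m+1})\rfloor$. For $r\le m+i$ we have $T_r\ge x+\Delta/2$. So $m+i<L$, and for these $r$ Eq.~(\ref{ratio}) gives $\mu_r/\mu_{r+1}\le1-\Delta/(2yT_m)$. Comparing each $\mu_r$, $r\le m$, with $\mu_{r+i+1}$, we get
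\begin{equation}\label{gauss}
\mu[1,m]\le\exp\Bigl(-\frac{\Delta^2}{4w_{m+1}(W_mT_m+\Delta)}\Bigr).
\end{equation}
Since $w_{m+1}\le\min\{W_m,T_m\}\le2W_mT_m$, the integral of the right side over $\Delta>0$ is $\lesssim(W_mT_mw_{m+1})^{1/2}$. Now $W_mT_m\le D+q-T_m$ and $w_{m+1}\le\lambda$, and $w_{m+1}\le q-T_m$ unless $m=k$. Thus $W_mT_mw_{m+1}\le D\lambda+(q-T_m)^2$. The range $T_m<x<q$ adds at most $q-T_m$.

The last claim is Eq.~(\ref{gauss}) with $m=k+\ell$, for which $\Delta\ge(v-1)h$ and $W_mT_m\le D+h$. \eop

\section{Waiting time distribution}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every $L\ge2$, every protocol $w_1\ge\dots\ge w_L>0$ and every integer $t\ge2$,
\begin{equation}
c\,\bigl[G(Ct)+E(t)\bigr]\le P(t)\le C\,\bigl[G(t/8)+E(t)\bigr].
\end{equation}
\end{theorem}

Some rescaling of time in $G$ is unavoidable. Already for $L=2$ and $w_1>w_2$, the exact solution~\cite{vazquez05} has $P(t)/G(t)\to0$ far into the exponential cutoff, where $E=0$.

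\medskip\noindent\emph{Proof of the upper bound.} We start with the low priorities, and claim that for any $\lambda\le1/t$
\begin{equation}\label{low}
\int_0^{q(\lambda)}f(t|x)\,dx\lesssim G(1/\lambda)+\delta(\lambda)/t .
\end{equation}
In the second case of Eq.~(\ref{cases}) this follows from $f\le1/t$. In the first case, or if $k=0$, insert Eq.~(\ref{ramp}) into Eq.~(\ref{trialup}). By Lemma~\ref{tail}, the terms in $\mu[1,k+\ell]$, when present, contribute $\lesssim h/t\lesssim\delta/t$. For the remaining term use $\sum_{r>k}\mu_rw_r\le\int_0^\lambda\mu[1,k(\lambda')]\,d\lambda'$. By the same lemma its integral over $x<q$ is at most a constant times
\[
\int_0^\lambda\bigl[q(\lambda)-q(\lambda')\bigr]d\lambda'+\lambda\sqrt{D\lambda}
=\sum_{r>k}w_r^2+\lambda\sqrt{D\lambda}\le4G(1/\lambda)+2\delta/t .
\]
Here we used $(1-w)^{1/\lambda}\ge1/4$ for $w\le\lambda\le1/2$. This proves Eq.~(\ref{low}).

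For the high priorities take $\lambda=1/t$. We may assume $k\ge1$, since otherwise $q=1$. Split the history of the task at the last time it has a neglected rank. Let $S_r(i)=(K^i\one)_r$. By the symmetry of $K$, the task has rank $r$ after $i$ steps with probability $\mu_rS_r(i)$. Since $\mu_{k+1}xp=\mu_kyq$, we obtain
\begin{equation}\label{last}
f(s|x)=f_0(s)+\sum_{r>k}\mu_rw_rS_r(s-1)+\mu_kyq\sum_{i=1}^{s-1}a(i)\,S_{k+1}(s-1-i).
\end{equation}
Here $f_0(s)$ is the probability of execution at step $s$ with only active ranks visited, and $a(s)$ is the same probability for a task started at rank $k$. The last two terms, absent if $k=L$, add up to at most $q$.

Let $K_0$ be the restriction of $K$ to the active ranks. By Eqs.~(\ref{formH}) and (\ref{formK}), the eigenvalues of $I-K_0$ lie in $[w_k,1]$. Also $(I-K_0)\one\ge w$ entrywise. Therefore
\begin{equation}\label{f0}
f_0(s)\le\langle\one,K_0^{s-1}(I-K_0)\one\rangle\le\max\{w_k,1/s\}\,(1-w_k)^{s-1}.
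\end{equation}
Taking $s=\lfloor t/2\rfloor+1$ and using Eq.~(\ref{basic}), we find
\[
f(t|x)\lesssim F\,e^{-t\gamma(x)/2},\qquad F=\min\{1/t,\ q+w_k(1-w_k)^{t/3}\}.
\]
As $1/t<w_k$, both cases of Eq.~(\ref{cases}) give $Fh\lesssim E(t)+G(t/3)$.

In Lemma~\ref{gap}, each value of $j$ occurs on an interval of $x$ of length at most $2w_j$. So, for $V\ge0$,
\begin{equation}\label{intgap}
\int_{q+Vh<x<1}e^{-t\gamma(x)/2}dx\lesssim\sum_{j\le k}w_je^{-tw_j/4}+h\,e^{-V/64}.
\end{equation}
The terms with $w_j\le1/2$ add up to at most $tG(t/8)$, because $e^{-2w_j}\le1-w_j$ and $tw_j>1$. A term with $w_1>1/2$ is at most $e^{-t/8}\le h\,te^{-t/8}$. Multiplying by $F$ yields
\begin{equation}\label{high}
\int_{q+Vh<x<1}f(t|x)\,dx\lesssim G(t/8)+\bigl(e^{-V/64}+te^{-t/8}\bigr)E(t).
\end{equation}
Equation~(\ref{low}) with $\lambda=1/t$ and Eq.~(\ref{high}) with $V=0$ give the upper bound. \eop

For the lower bound we need tasks that have a large $\gamma$ and yet survive for a long time. They are found just above the transition.

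\begin{lemma}\label{survive}
There is an absolute constant $\lambda_*>0$ such that, for $\lambda\le\lambda_*$ and $x\le q+h/2$,
\[
S(t|x)\gtrsim\min\{1,q/\lambda\}\,e^{-C\lambda t}.
\]
\end{lemma}

\noindent\emph{Proof.} If $k=L$ there is nothing to prove, and if $k=0$ then $S\ge(1-\lambda)^t$. So let $1\le k<L$.

Suppose first that $D\ge\lambda$. Then $nh=D$ and $h\le\min\{p,q\}$. The ramp has $\langle g,Hg\rangle\le34\lambda$, so by Eq.~(\ref{triallow}) it suffices to show $\mu[k+\ell,L]\gtrsim1$. This probability decreases with $x$, by Eq.~(\ref{ratio}), so we take $x=q+h/2$. For $r\le k+2\ell-2$ we have $T_r\ge q-h/2>0$. Hence the rank $k+2\ell-1$ exists, and for these $r$
\[
\frac{\mu_{r+1}}{\mu_r}\ge\frac{p-h/2}{p+h/2}\cdot\frac{q-h/2}{q+h/2}\ge e^{-3/(2n)}.
\]
For $r\le k-n$ we have $T_r\ge q+h$, so $\mu_r/\mu_{r+1}\le1-1/(4n)$. Let $\mu_*$ be the smallest $\mu_r$ with $k+\ell\le r<k+2\ell$. The first inequality gives $\mu_r\lesssim\mu_*$ for $k-n<r<k+\ell$. The second shows that the ranks $r\le k-n$ carry a mass $\lesssim n\mu_*$. Thus $\mu[1,k+\ell-1]\lesssim n\mu_*\lesssim\mu[k+\ell,L]$, as required.

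Suppose now that $D<\lambda$, so $h=\lambda$. If $q\ge1/2$, then $w_1\le p<2\lambda$ and $S\ge(1-2\lambda)^t$. If $q<1/2$, then $q<2\lambda$ and $x<3\lambda$. For $r<k$ we have $T_r\ge q+\lambda$, so $\mu_r/\mu_{r+1}\le x/T_r\le5/6$. Also $\mu_k/\mu_{k+1}\le6\lambda/q$. Hence the task starts at a neglected rank with probability $\gtrsim q/\lambda$. At each step it stays among those ranks with probability at least $1-x-\lambda\ge1-4\lambda$. \eop

\noindent\emph{Proof of the lower bound.} We use $P(t)\ge\int_0^1\gamma(x)S(t|x)\,dx$. By Lemma~\ref{gap}, for every $\lambda$,
\begin{equation}\label{gapsimple}
\gamma(x)\gtrsim\lambda\qquad\text{when } q+h/4\le x<1 .
\end{equation}

We first obtain $G$. Let $\lambda_i=2^{-i}\lambda_*$ for $i\ge0$, and let $q_i,h_i$ be the corresponding values of $q,h$. The ranks with $\lambda_{i+1}<w_r\le\lambda_i$ have total weight $m_i=q_i-q_{i+1}$. Consider only those $i$ with $m_i>0$, so that $m_i>\lambda_{i+1}$, and put
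\[
I_i=\bigl(q_{i+1}+h_{i+1}/4,\ \max\{q_i,\ q_{i+1}+h_{i+1}/2\}\bigr)\subset(0,1).
\]
The length of $I_i$ is $\max\{m_i-h_{i+1}/4,\ h_{i+1}/4\}\ge m_i/2$.

On $I_i$ we have $S(t|x)\gtrsim e^{-C\lambda_it}$. If the right endpoint is $q_i$, this is Lemma~\ref{survive} at $\lambda_i$, because $q_i>\lambda_i/2$. Otherwise $h_{i+1}>\lambda_{i+1}$, which forces $q_{i+1}>\lambda_{i+1}$, and we use the lemma at $\lambda_{i+1}$. The intervals may overlap, but the $\lambda_i$ form a geometric sequence, so Eq.~(\ref{gapsimple}) gives $\gamma(x)\gtrsim\sum_{i:\,x\in I_i}\lambda_i$. Therefore
\[
P(t)\gtrsim\sum_i\lambda_im_ie^{-C\lambda_it}\ge\sum_{w_r\le\lambda_*}w_r^2(1-w_r)^{2Ct}.
\]

At most $1/\lambda_*$ ranks remain. If $y\le w_1/3$, then $\mu_{r+1}/\mu_r\le1/2$ for all $r<L$, so $\mu_1\ge1/2$. Also $K_{1,1}\ge(1-w_1)^2$. Counting only the tasks that keep rank $1$ gives $P(t)\ge w_1^2(1-w_1)^{2t}/6$. If $r\ge2$ and $w_r>\lambda_*$, then $1-w_1>\lambda_*$, so $w_r^2(1-w_r)^{Ct}\le w_1^2(1-w_1)^{2t}$ for a large absolute $C$. Altogether $P(t)\gtrsim G(Ct)$.

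We now obtain $E$. Let $t\ge t_*=\lceil1/\lambda_*\rceil$ and $\lambda=1/t$, and assume $D>0$. Integrate over $q+h/4<x<q+h/2$. Lemma~\ref{survive} and Eq.~(\ref{gapsimple}) give
\[
P(t)\gtrsim\lambda h\min\{1,q/\lambda\}\ge\lambda\delta\asymp E(t).
\]
Finally, for $2\le t<t_*$,
\[
E(t)\le D(1/t_*)+q(1/t)-q(1/t_*)\lesssim E(t_*)+G(Ct_*)\lesssim P(t_*)\le P(t),
\]
since $q(1/t)-q(1/t_*)$ involves only weights in $(1/t_*,1/2]$. \eop

The factor $D$ in $E$ depends on $t$, so $E$ could seem able to produce any exponent. But $D$ changes only when $1/t$ crosses one of the weights, and those weights contribute to $G$. This leads to the classification.

\begin{corollary}\label{rigid}
Let $\alpha>0$, $\alpha\notin\{1,3/2\}$, and $B\ge1$. There is $R=R(\alpha,B)$ with the following property. If a protocol satisfies
\[
B^{-1}At^{-\alpha}\le P(t)\le BAt^{-\alpha}
\]
for some $A>0$ and all integers $t\in[t_1,t_2]$, where $t_1\ge2$, then
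\[
R^{-1}At^{-\alpha}\le G(t)\le RAt^{-\alpha}\qquad\text{for } Rt_1\le t\le t_2/R .
\]
The same holds for $\alpha=1$ provided that $t_1\ge1/A$.
\end{corollary}

\noindent\emph{Proof.} The upper bound follows from $G(t)\lesssim P(\lfloor t/C\rfloor)$. For the lower bound, fix a large integer $M=M(\alpha,B)$ and put $s_i=M^i\lceil8t\rceil$ for $i=0,1,2$. These times lie in $[t_1,t_2]$ if $R\ge9M^2$. Suppose that $G(t)\le\eta At^{-\alpha}$, with $\eta$ small in terms of $\alpha$, $B$ and $M$. Then Theorem~\ref{main} gives $E(s_i)\asymp P(s_i)$. So both ratios $E(s_0)/E(s_1)$ and $E(s_1)/E(s_2)$ are within a factor $CB^2$ of $M^\alpha$.

On the other hand,
\[
q(1/s_0)-q(1/s_2)\le s_2\sum_{w_r\le1/s_0}w_r^2\le4s_2G(t)\le\tfrac12s_0E(s_0)\le\tfrac12D(1/s_0)
\]
for small $\eta$. The three values $D(1/s_i)$ are thus comparable. Put $u=s_0D(1/s_0)$. By Eq.~(\ref{E}), the first ratio is $\asymp M$ if $Mu\le1$, and the second is $\asymp M^{3/2}$ if $Mu>1$. For large $M$ this contradicts $\alpha\notin\{1,3/2\}$. If $\alpha=1$ and $At_1\ge1$, then $u\ge s_0^2E(s_0)\gtrsim1/B$. Only the second alternative is then possible, and it is again a contradiction. \eop

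By the last assertion, a law $A/t$ created by prioritization extends only up to times of order $1/A$. If it spans many decades, its total weight is at most of order $A\ln(1/A)$, which is small. This was known for $L=2$~\cite{vazquez05,vazquez26}, and no choice of protocol avoids it.

\section{Scaling regimes}

When one term of Theorem~\ref{main} dominates, the constants can be made exact. Define
\begin{equation}\label{Phi}
\Phi(u)=\int_0^\infty e^{-uz}\psi(z)\,dz,\qquad
\psi(z)=\frac1{2\pi z}\int_1^\infty\Bigl(1-\frac1\xi\Bigr)\sqrt{\bigl[4z-(\xi-1-z)^2\bigr]_+}\;d\xi .
\end{equation}
The square root is a semicircle with center $1+z$, radius $2\sqrt z$ and area $2\pi z$. Hence $0\le\psi\le1$, $\psi(\infty)=1$, and $\psi(z)\sim4\sqrt z/(3\pi)$ as $z\to0$, where $\sim$ means that the ratio tends to one. It follows that
\begin{equation}\label{Philim}
\Phi(u)\sim\frac1u\quad(u\to0),\qquad \Phi(u)\sim\frac{2}{3\sqrt\pi}\,u^{-3/2}\quad(u\to\infty).
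\end{equation}

\begin{theorem}\label{sharp}
Consider any sequence of lengths $L$, protocols $w$ and times $t\to\infty$.

(a) If $G(t/8)=o(E(t))$, then
\begin{equation}\label{universal}
P(t)\sim D^2\,\Phi(Dt),\qquad D=D(1/t).
\end{equation}

(b) If $E(t)+t^{-2}=o(G(t))$, and there is $\alpha>0$ such that $G(bt)/G(t)\to b^{-\alpha}$ for every fixed $b>0$, then $P(t)\sim G(t)$.
\end{theorem}

In the proof, quantities without an argument refer to $\lambda=1/t$. For fixed $V\ge1$ and $t\ge2V$, the definition of $G$ gives
\begin{equation}\label{band}
q(V/t)-q\bigl(1/(Vt)\bigr)\le Ve^{2V}\,tG(t).
\end{equation}
Under the hypothesis of (a) this is $o(\delta)$, and eventually $1\le k<L$. To prove (a), we may pass to a subsequence along which $tD\to u\in[0,\infty]$. By Eq.~(\ref{high}), it suffices to integrate over $x<q+Vh$ and let $V\to\infty$ afterwards.

\medskip\noindent\emph{Proof of (a) for $u<\infty$.} Here $\delta=O(1/t)$, so the band of weights in Eq.~(\ref{band}) is eventually empty. Thus $tw_k\to\infty$ and $tw_{k+1}\to0$. Since $p\ge w_k$, we get $q=D/p\to0$ and $q\sim D$. Also $h=O(1/t)$.

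Put $x=\zeta/t$ and use Eq.~(\ref{last}) with $s=t$. By Eq.~(\ref{f0}), $f_0(t)\le tG(t/8)=o(q)$ uniformly in $x$. So $f/q$ is bounded, and we only need its limit at fixed $\zeta>0$.

For $r<k$ we have $\mu_r/\mu_{r+1}\le x/(yw_k)\to0$. For $r\ge k$ the ratio $\mu_{r+1}/\mu_r$ decreases with $r$, and tends to $u/\zeta$ when $r-k$ is fixed. (If $u>0$ then $L-k\to\infty$, so these ranks exist.) Hence $\mu_k\to(1-u/\zeta)_+$. The middle term of Eq.~(\ref{last}) is at most $w_{k+1}(1-\mu_k)$, which is $o(q)$. Indeed $w_{k+1}=o(q)$ if $u>0$, while $w_{k+1}\le q$ and $\mu_k\to1$ if $u=0$.

At an active rank, the task is executed with probability at least $w_k$ per step, and becomes neglected with probability at most $q=o(w_k)$. So $a(\cdot)$ puts mass $1-o(1)$ on times $o(t)$. At the neglected ranks, the probability of execution during $t$ steps is at most $tw_{k+1}\to0$. There, with time measured in units of $t$, $r-k$ converges to the continuous-time walk that jumps up at rate $u$ and down at rate $\zeta$. Therefore $S_{k+1}(t-o(t))$ tends to the probability $Q(\zeta)$ that this walk, started at $1$, avoids $0$ up to time $1$. We conclude that
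\begin{equation}\label{limitfinite}
\frac{tP(t)}{D}\to\int_u^\infty\Bigl(1-\frac u\zeta\Bigr)Q(\zeta)\,d\zeta .
\end{equation}

For $u=0$, $Q(\zeta)=e^{-\zeta}$ and the limit is $1$, in agreement with Eq.~(\ref{Philim}). For $u>0$ put $\zeta=u\xi$. Then $Q$ is the probability that the busy period of an M/M/1 queue, with arrival rate $1$ and service rate $\xi>1$, exceeds $u$. That period has the classical density~\cite{feller}
\[
\frac{\sqrt\xi}{s}\,e^{-(1+\xi)s}\,\mathrm{I}_1(2s\sqrt\xi)
=\frac1{2\pi}\int_0^\infty e^{-sz}\sqrt{\bigl[4z-(\xi-1-z)^2\bigr]_+}\;dz ,
\]
where the equality is Poisson's integral for the modified Bessel function $\mathrm{I}_1$. Integrating over $s>u$ shows that the limit in Eq.~(\ref{limitfinite}) is $u\Phi(u)$. \eop

\noindent\emph{Proof of (a) for $u=\infty$.} Now $\delta=h=\sqrt{D/t}$ and $n=th=D/h\to\infty$. Apply Eq.~(\ref{low}) at $\lambda=1/(Vt)$, and use $f\le1/t$ between $q(\lambda)$ and $q$. By Eq.~(\ref{band}), the range $x<q$ contributes $\lesssim(V^{-1/2}+o(1))E(t)$ for every $V$, that is, $o(E(t))$. Since $tf\le1$, it remains to find the limit of $tf(t|x)$ at $x=q+vh$ for fixed $v>0$. (The analogous window of priorities in a growing list was studied in Ref.~\cite{formentin}.)

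We first determine $\mu$. Wherever $|T_r-q|=O(h)$, both $yT_r$ and $xW_r$ are $\sim D$, and Eq.~(\ref{ratio}) reads
\begin{equation}\label{localratio}
\frac{\mu_{r+1}}{\mu_r}=1+\frac{(T_r-q)/h-v+o(1)}{n}.
\end{equation}
For fixed $s>0$, the ranks in $(k,k+sn]$ have total weight at most $o(h)+sh/V$, by Eq.~(\ref{band}). As $V$ is arbitrary, this is $o(h)$. So $\mu_{k+\lfloor sn\rfloor}/\mu_k\to e^{-vs}$ locally uniformly. The ratios $\mu_{r+1}/\mu_r$ decrease with $r$, which provides an exponential bound for all $s>0$.

On the active side, fix $M>v$ and let $j\le k$ be the rank with $T_j<q+Mh\le T_{j-1}$. It exists because $p/h\to\infty$. Among the ranks in $(j,k]$, at most $Mn/V$ have weight above $V/t$. The others have weight above $1/t$, so there are $o(n)$ of them by Eq.~(\ref{band}). Thus $k-j=o(n)$, and Eq.~(\ref{localratio}) gives $\mu_r\sim\mu_k$ uniformly on $[j,k]$. For $r<j$, Eq.~(\ref{ratio}) gives $\mu_r/\mu_{r+1}\le1-(M-v)/(2n)$. Hence $\mu[1,k]\le[2/(M-v)+o(1)]\,n\mu_k$. As $M$ is arbitrary, normalization yields
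\[
\mu[1,k]\to0,\qquad n\mu_{k+\lfloor sn\rfloor}\to ve^{-vs}\quad(s\ge0).
\]

Next we determine $\nu_x$. For $\sigma>0$, diagonalizing $H$ shows that
\[
J:=\min_g\bigl\{t\langle g,Hg\rangle+\sigma\|\one-g\|^2\bigr\}
=\int\frac{\sigma t\omega}{\sigma+t\omega}\,\nu_x(d\omega)\le\sigma .
\]
We claim that
\begin{equation}\label{Jlim}
J\to\min_{g(0)=0}\int_0^\infty\bigl[g'(s)^2+\sigma(1-g(s))^2\bigr]ve^{-vs}ds=v\kappa,
\qquad\kappa=\frac{\sqrt{v^2+4\sigma}-v}{2}.
\end{equation}
The minimum on the right is attained at $g(s)=1-e^{-\kappa s}$, the solution of the Euler--Lagrange equation with finite energy.

For the upper limit, evaluate this function at $s=(r-k)_+/n$ and use Eq.~(\ref{formH}). By Eq.~(\ref{band}),
\[
t\sum_{r>k}\mu_rw_r\le1/V+t\mu_k\,o(h)=1/V+o(1)
\]
for every $V$, so this term tends to zero. The other terms are Riemann sums for the integral, because $tD=n^2$ and $yT_r\le D$ for $r\ge k$.

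For the lower limit, let $g$ be the discrete minimizer. Truncation shows that $0\le g\le1$. On $[j,k]$ we have $t\mu_ryT_r\sim vn$. So $J\le\sigma$ and the Cauchy--Schwarz inequality show that $g$ varies by $O(\sqrt{(k-j)/n})=o(1)$ there. These ranks have total weight at least $Mh$, whence
\[
\sigma\ge t\sum_{r=j}^k\mu_rw_rg_r^2\ge(1-o(1))\,vM\min_{j\le r\le k}g_r^2 .
\]
Since $M$ is arbitrary, $g_k\to0$. Likewise, the linear interpolations of $g$ in $s=(r-k)/n$ have derivatives bounded in mean square on every compact interval of $[0,\infty)$. Along a subsequence they converge locally uniformly to a function vanishing at $0$, and their derivatives converge weakly. Lower semicontinuity completes the proof of Eq.~(\ref{Jlim}).

Stieltjes inversion gives
\[
\frac{v\kappa}{\sigma}=\int_0^\infty\frac{z}{\sigma+z}\,\rho_v(z)\,dz,\qquad
\rho_v(z)=\frac{v\sqrt{[4z-v^2]_+}}{2\pi z^2},
\]
and letting $\sigma\to0$ shows that $\rho_v$ is a probability density. By the continuity theorem for Stieltjes transforms, the law of $t\omega$ under $\nu_x$ converges weakly to $\rho_v$. Equation~(\ref{spectral}) then gives $tf(t|x)\to\int ze^{-z}\rho_v(z)\,dz$. Integrating over $v$,
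\[
\frac{tP(t)}{h}\to\int_0^\infty e^{-z}\,\frac{4\sqrt z}{3\pi}\,dz=\frac{2}{3\sqrt\pi}.
\]
By Eq.~(\ref{Philim}), this is Eq.~(\ref{universal}). \eop

\noindent\emph{Proof of (b).} Fix $V\ge1$. For $1/(Vt)\le\lambda\le V/t$, Eq.~(\ref{band}) gives $D(\lambda)=D+O(tG(t))$. Hence
\[
h(\lambda)=O\bigl(1/t+tE(t)+\sqrt{G(t)}\bigr)=o(tG(t)).
\]
By Eq.~(\ref{low}), the range $x<q(1/(Vt))$ contributes $\lesssim G(Vt)+o(G(t))$. For $x>q(V/t)$ use $f\lesssim e^{-t\gamma/2}/t$ and Lemma~\ref{gap} at $\lambda=V/t$, as in Eq.~(\ref{intgap}). This range contributes $\lesssim e^{-V/8}G(t/16)+o(G(t))$. The same two quantities bound the terms of $G(t)$ with $w_r\le1/(Vt)$ and $w_r>V/t$. By hypothesis, both are arbitrarily small fractions of $G(t)$ when $V$ is large.

Divide $[1/(Vt),V/t]$ by a fixed number of points $\lambda_0<\lambda_1<\dots$, with spacing at most $\epsilon/t$. Discard the priorities within $\Delta$ of some $q(\lambda_i)$, where $\Delta=o(tG(t))$ is chosen with $\Delta/h(\lambda_i)\to\infty$ for all $i$. They contribute $o(G(t))$.

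Let $x$ be a remaining priority between $q(\lambda_i)$ and $q(\lambda_{i+1})$. Lemma~\ref{gap} gives $\gamma\ge(1-o(1))\lambda_i$. By Lemma~\ref{tail} and Eq.~(\ref{ramp}), the ramp at $\lambda_{i+1}$ has $\|\one-g\|\to0$ and $\langle g,Hg\rangle\le(1+o(1))\lambda_{i+1}$. So both $t|\gamma-\lambda_i|$ and $t\langle g,(H-\gamma)g\rangle$ are at most $\epsilon+o(1)$. The function $\chi(\omega)=t\omega(1-\omega)^{t-1}$ satisfies $0\le\chi\le1$ and $|\chi'|\lesssim t$. Hence, uniformly in $x$,
\[
tf(t|x)=\langle g,\chi(H)g\rangle+o(1)=\chi(\lambda_i)+O(\epsilon)+o(1).
\]
The length $q(\lambda_{i+1})-q(\lambda_i)$ is the total weight of the ranks with $\lambda_i<w_r\le\lambda_{i+1}$. So the middle range of $x$ reproduces the middle terms of $G(t)$, with an error $(O(\epsilon)+o(1))G(t)$ at fixed $V$. Let $\epsilon\to0$ and then $V\to\infty$. \eop

Let us apply these results to particular protocols. In the BQM with $0<\theta\le1/2$ we have $w_r=\theta/L$ for $r\ge2$, and $q=\theta(1-1/L)$ for $2\le t\le L/\theta$. Theorem~\ref{main} becomes
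\begin{equation}
P(t)\asymp\frac{\theta}{t\sqrt{1+\theta t}}+\frac{\theta^2}{L},\qquad16\le t\le L/\theta .
\end{equation}
The exponent is $1$ up to $t\asymp1/\theta$ and $3/2$ up to $t\asymp L^{2/3}/\theta$, after which a plateau precedes the cutoff. Equation~(\ref{universal}) holds for $1\ll t\ll L^{2/3}/\theta$. It accounts for the $3/2$ law seen in Ref.~\cite{anteneodo}, and for $L=2$ it gives $P(t)\sim\theta/(2t)$, in agreement with Ref.~\cite{vazquez05}.

Next let attention fall off as a power of the rank,
\[
w_r=(1-\theta)\,r^{-\beta}/Z+\theta/L,\qquad Z=\sum_{r\le L}r^{-\beta},
\]
with $\beta>1$ and $0\le\theta<1$ fixed. Let $t\to\infty$ with $L\ge t^2$. Comparing the sum in Eq.~(\ref{G}) with an integral gives
\[
G(t)\sim\beta^{-1}\Gamma(2-1/\beta)\,[(1-\theta)/Z]^{1/\beta}\,t^{-(2-1/\beta)}.
\]
If $\theta>0$ then $D\to\theta(1-\theta)$, and if $\theta=0$ then $E$ is of order $t^{-2+1/(2\beta)}$. By Theorem~\ref{sharp},
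\begin{equation}
P(t)\sim\begin{cases}
\dfrac23\sqrt{\dfrac{\theta(1-\theta)}{\pi}}\;t^{-3/2},&\text{if }\theta>0\text{ and }\beta>2,\\[3mm]
G(t),&\text{if }\theta=0\text{ or }\beta<2 .
\end{cases}
\end{equation}
In the remaining case, $\theta>0$ and $\beta=2$, Theorem~\ref{main} gives the exponent $3/2$. So every exponent in $(1,2)$ occurs as an inherited one.

Finally, for $w_r\propto1/r$, Theorem~\ref{sharp}(b) gives $P(t)\sim1/(t\ln L)$ for $\ln L\ll t\ll L\ln L$. In contrast with the $1/t$ law of the BQM, this one carries almost all the probability, and it is also present without priorities.

\section{Final comments}

For fixed-length lists with positive, monotone, rank-based selection, the hypothesis of two universality classes has a precise form that is true. Many exponents can occur, but by Corollary~\ref{rigid} all except $1$ and $3/2$ come from a spread of rates already built into the protocol. The two exceptions are the two ends of the single function $\Phi$. Where prioritization dominates, in the sense of Theorem~\ref{sharp}(a), the number $D$ fixes both amplitudes and the crossover time $1/D$. This relation can be tested without knowing the protocol.

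Theorem~\ref{main} determines exponential cutoffs only up to a constant factor in the rate, so it says nothing about algebraic prefactors inside them. The results do not cover rules that use the numerical values of the priorities, nonmonotone weights, or the extensions of Refs.~\cite{oliveira,masuda,jo}. The representation (\ref{spectral}) does not need monotonicity, and could serve as a starting point for nonmonotone weights.

\begin{thebibliography}{99}

\bibitem{barabasi} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).

\bibitem{vazquez06} A. V\'azquez, J. G. Oliveira, Z. Dezs\"o, K.-I. Goh, I. Kondor, and A.-L. Barab\'asi, Phys. Rev. E {\bf 73}, 036127 (2006).

\bibitem{grinstein} G. Grinstein and R. Linsker, Phys. Rev. Lett. {\bf 97}, 130201 (2006).

\bibitem{zhou} T. Zhou, X.-P. Han, and B.-H. Wang, \emph{Towards the understanding of human dynamics}, arXiv:0801.1389.

\bibitem{oliveira} J. G. Oliveira and A. Vazquez, Physica A {\bf 388}, 187 (2009).

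\bibitem{masuda} N. Masuda, J. S. Kim, and B. Kahng, \emph{Priority queues with bursty arrivals of incoming tasks}, arXiv:0805.0841.

\bibitem{jo} H.-H. Jo, R. K. Pan, and K. Kaski, \emph{Time-varying priority queuing models for human dynamics}, arXiv:1109.5990.

\bibitem{hidalgo} C. A. Hidalgo, Physica A {\bf 369}, 877 (2006).

\bibitem{malmgren} R. D. Malmgren, D. B. Stouffer, A. E. Motter, and L. A. N. Amaral, Proc. Natl. Acad. Sci. U.S.A. {\bf 105}, 18153 (2008).

\bibitem{moller} M. M{\o}ller, P. Rahe, S. Ghaderzadeh, E. Besley, and P. Moriarty, Sci. Adv. {\bf 12}, eaei1048 (2026).

\bibitem{vazquez26} A. Vazquez, \emph{Priority queue of trapped atoms}, arXiv:2612.37166.

\bibitem{vazquez05} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).

\bibitem{gabrielli} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007).

\bibitem{komjathy} J. Komj\'athy, K. Simon, and L. V\'ag\'o, \emph{A generalization of Barab\'asi priority model of human dynamics}, arXiv:1210.6557.

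\bibitem{anteneodo} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131 (2009); arXiv:0907.4687.

\bibitem{karlin} S. Karlin and J. McGregor, Illinois J. Math. {\bf 3}, 66 (1959).

\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. (Wiley, New York, 1971), Chap. XIV.

\bibitem{formentin} M. Formentin and J. M. Swart, \emph{The limiting shape of a full mailbox}, arXiv:1511.04261.

\end{thebibliography}

\end{document}
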